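# HOW BAD CAN THE FIRST FEASIBLE SOLUTION OF THE RESTRICTED LEAST SQUARES PROBLEM BE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-negative least squares fit is often sought by deleting a variable with a negative coefficient, refitting, and repeating until the fit is feasible. Clark showed that some order of deletion always gives the optimum, and found that deleting the most negative coefficient usually does. This paper studies the worst possible ratio of the resulting residual sum of squares to the optimal one, for full rank designs with $n$ variables and condition number at most $\kappa$. For every fixed $\kappa>1$ the ratio grows exponentially in $n$, even under the most negative rule. For the worst order of deletion, the base of the exponential exceeds $1$ by $\kappa\exp(-\pi^2/(2\log\kappa))$, up to absolute constant factors. If instead $\log\kappa\,\log n\to\tau$, there is a sharp transition, which is the same for the most negative rule as for the worst order. The worst ratio tends to $\sec^2(\tau/\pi)$ when $\tau<\pi^2/2$, and its logarithm is $n^{1-\pi^2/(2\tau)+o(1)}$ when $\pi^2/2<\tau<\infty$.

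## 1. Introduction

**1.1. The problem.** Let $X$ be an $m\times n$ matrix of rank $n$ and let $\mathbf y\in R^m$. The restricted least squares problem is

$$\text{Minimize } L(\lambda)=|\mathbf y-X\lambda|^2,\quad\text{subject to }\lambda\ge\mathbf 0. \tag{P}$$

Armstrong and Frome [4] solve P by searching a tree of unrestricted subproblems. Clark [5, Theorem 1] showed that the optimum survives when the tree is pruned so that only variables with negative coefficients are ever deleted. His algorithm first descends this pruned tree, deleting the most negative variable at each node, and then corrects the result if necessary. In more than 90% of his trials no correction was needed. The descent is also used on its own, with no correction, for example by Abbas *et al.* [1].

One leaf of the pruned tree is therefore optimal. The question considered here is how far from optimal the other leaves can be, and in particular the one which Clark's algorithm reaches first.

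When the columns of $X$ are orthogonal there is only one leaf, so a bound in terms of the condition number $\kappa$ of $X$ might be expected. Such a bound does hold for the cruder method of replacing the negative coefficients by zero without refitting (Section 5.2). For the descent it will be shown that none exists, for any $\kappa>1$. There are nearly orthogonal problems on which the descent deletes every variable, and so explains none of $\mathbf y$, while the optimum explains all but an exponentially small fraction. The change from good to bad behaviour occurs at $\log\kappa\,\log n=\pi^2/2$.

We know of no earlier worst case analysis of these leaves. For the different problem of subset selection, Couvreur and Bresler [6] and Ament and Gomes [2] prove that backward elimination is exact when the residual is small, and Das and Kempe [7] give spectral guarantees for forward selection. The closest work in method is the perturbation theory of the Cholesky factorization. Drmač, Omladič and Veselić [8] and Edelman and Mascarenhas [9] found factors of order $\log n$ there, and the norm of triangular truncation is asymptotic to $\pi^{-1}\log n$ [3]. These results suggest the scale $\log\kappa\approx1/\log n$. To locate the transition, however, a sharp estimate is needed when the Cholesky factor is far from the identity, and this is supplied by Lemma 3. A second difficulty is to construct bad examples which the most negative rule actually follows, and this is done in Lemma 4.

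The rest of Section 1 gives the notation and reduces the question to one about triangular matrices. Upper bounds are proved in Section 2 and examples are constructed in Section 3. They are combined in Section 4, where Theorems 5 and 6 are the main results. Section 5 treats two other deletion rules, and Section 6 concludes the paper.

**1.2. Notation.** Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural. The letters $c,C$ denote positive absolute constants, not always the same ones. The vector $\mathbf v^+$ has entries $\max(v_j,0)$. For $\kappa>1$, put

$$a=\log\kappa,\qquad \varepsilon=\kappa^{1/2}-\kappa^{-1/2}=2\sinh(a/2)\ge a .$$

Let $\mathcal T(n,\kappa)$ be the set of real lower triangular $n\times n$ matrices with positive diagonal and with all singular values in $[\kappa^{-1/2},\kappa^{1/2}]$.

A *node* is the minimizer of $L$ subject to $\lambda_j=0$ for $j$ in a set $J$ of deleted variables. The root, $\lambda^0$, has $J=\emptyset$. A *descent* starts at the root and adds to $J$, one at a time, variables which are negative at the current node. It stops at the first node satisfying $\lambda\ge\mathbf0$, called a *leaf*. The *first feasible solution* is the leaf obtained by always deleting the most negative variable, ties going to the least index.

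Let $\lambda^*$ solve P. Consider all problems with $n$ variables in which $L(\lambda^*)>0$ and the ratio of the extreme singular values of $X$ is at most $\kappa$. Define

$\rho(n,\kappa)$, the supremum of $L(\lambda)/L(\lambda^*)$ over these problems and all their leaves $\lambda$;

$\rho_F(n,\kappa)$, the same supremum over first feasible solutions only.

Then $1\le\rho_F\le\rho$. Both quantities are non-decreasing in $\kappa$. They are also non-decreasing in $n$, since an orthogonal column with a positive coefficient can be adjoined to any problem.

**1.3. The triangular form.** Number the variables so that a given descent deletes $1,2,\dots$ in that order, and let $\lambda^j$ be the node with $J=\{1,\dots,j\}$. Write $(X^{\mathrm T}X)^{-1}=TT^{\mathrm T}$, with $T$ lower triangular with positive diagonal, and put $\mathbf z=-T^{-1}\lambda^0$.

**Lemma 1.** *For each $j$,*

$$\lambda^j=-T(0,\dots,0,z_{j+1},\dots,z_n)^{\mathrm T},\qquad L(\lambda^j)=L(\lambda^0)+z_1^2+\dots+z_j^2 .$$

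*A descent can begin by deleting $1,\dots,k$ in that order if and only if $z_1,\dots,z_k>0$.*

**Proof.** The substitution $\lambda=T(\mathbf x-\mathbf z)$ gives $L(\lambda)=L(\lambda^0)+|\mathbf x|^2$. As $T$ is triangular, $\lambda_1=\dots=\lambda_j=0$ is equivalent to $x_i=z_i$ for $i\le j$. The minimum is then attained with the other $x_i$ zero. Finally, $\lambda^{j-1}_j=-T_{jj}z_j$. ∎

For a triangular $T$ and a vector $\mathbf z$, let $P(T,\mathbf z)$ be the problem with $X=T^{-1}$ and $\mathbf y=-\mathbf z$. If $\mathbf z>\mathbf0$, deletion in the natural order is a descent in this problem. It ends at $\lambda=\mathbf0$, where $L=|\mathbf z|^2$.

**Lemma 2.** (i) *$\rho(n,\kappa)$ is at most the supremum of $\kappa|\mathbf z|^2/|(T\mathbf z)^+|^2$ over $k\le n$, $T\in\mathcal T(k,\kappa)$ and $\mathbf z>\mathbf0$.*

(ii) *If $T\in\mathcal T(n,\kappa)$ and $\mathbf z>\mathbf 0$, then $0<L(\lambda^*)\le\kappa|(T\mathbf z)^+|^2$ in $P(T,\mathbf z)$.*

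**Proof.** (i) Multiplying $X$ by a positive constant changes neither the descents nor the values of $L$ at the nodes, so we may assume $T\in\mathcal T(n,\kappa)$. Suppose the descent stops at $\lambda^k$ with $k\ge1$. Let $T'$ be the leading $k\times k$ block of $T$, and let $\mathbf z'>\mathbf0$ consist of the first $k$ entries of $\mathbf z$. The inverse of $T'$ is the leading block of $T^{-1}$, so $T'\in\mathcal T(k,\kappa)$.

Write $\lambda^*=T(\mathbf x-\mathbf z)$. Feasibility gives $T'\mathbf x'\ge T'\mathbf z'$, and so $|(T'\mathbf z')^+|^2\le\kappa|\mathbf x|^2$. Since $L(\lambda^k)\ge L(\lambda^*)$,

$$\frac{L(\lambda^k)}{L(\lambda^*)}=\frac{L(\lambda^0)+|\mathbf z'|^2}{L(\lambda^0)+|\mathbf x|^2}\le\frac{|\mathbf z'|^2}{|\mathbf x|^2}\le\frac{\kappa|\mathbf z'|^2}{|(T'\mathbf z')^+|^2}.$$

The case $k=0$ has ratio $1$, and the supremum is at least $1$.

(ii) The root is infeasible, so $L(\lambda^*)>0$. The feasible vector $(\lambda^0)^+$ has $L=|T^{-1}(T\mathbf z)^+|^2$. ∎

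## 2. Upper bounds

**2.1. The angle through which a triangular matrix turns a vector.** If $\mathbf z>\mathbf0$ and $T\mathbf z$ makes an acute angle with $\mathbf z$, then $(T\mathbf z)^+$ cannot be small. The angle will be estimated by moving from the diagonal of $T$ to $T$ itself, along the matrices

$$F(w)=(T_{ij}w^{i-j})_{i\ge j}.$$

Two classical inequalities are used.

(H) If $u$ is real and harmonic on the unit disc and $|u|\le M$, then $|\nabla u(w)|\le4M/(\pi(1-|w|^2))$. At $w=0$ this follows from Poisson's formula, and the general case follows by composing with an automorphism of the disc.

(B) A real trigonometric polynomial of degree at most $k$ which is bounded by $M$ has derivative bounded by $kM$ (Bernstein's inequality; see [12, Chapter X]).

Both extend to matrix functions $E$ by taking $u=\operatorname{Re}(\mathbf u^*E\mathbf v)$ for unit vectors $\mathbf u,\mathbf v$; for (H) the extension is applied to a directional derivative.

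**Lemma 3.** *Let $T\in\mathcal T(n,\kappa)$ and let $\mathbf v\neq\mathbf0$ be real. For $|w|\le1$ the singular values of $F(w)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Moreover,*

$$\angle(F(r)\mathbf v,\mathbf v)\le a+\frac\varepsilon\pi\log\frac{1+r}{1-r}\qquad(0\le r<1), \tag{1}$$

$$\angle(T\mathbf v,\mathbf v)\le\varepsilon\Big(2+\frac{\log n}\pi\Big). \tag{2}$$

**Proof.** For $w\ne0$ we have $F(w)=D_wTD_w^{-1}$, where $D_w=\operatorname{diag}(w,\dots,w^n)$. Thus $F$ and $F^{-1}$ are polynomials of degree less than $n$, and on $|w|=1$ they are unitarily similar to $T$ and $T^{-1}$. The first assertion follows from the maximum principle.

Define the harmonic matrix functions

$$S=\tfrac12\big(F+(F^{-1})^*\big),\qquad E=\tfrac12\big(F-(F^{-1})^*\big).$$

At any point of the closed disc, write the singular value decomposition of $F$ as $Ue^{\Lambda}V^*$, so that $\|\Lambda\|\le a/2$. Then $S=U(\cosh\Lambda)V^*$ and $E=U(\sinh\Lambda)V^*$. Hence

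$$\|E\|\le\varepsilon/2,\qquad |S\mathbf v|\ge|\mathbf v|,\qquad|E\mathbf v|\le\tanh(a/2)\,|S\mathbf v|. \tag{3}$$

Put $w=x+iy$. Since $F$ is holomorphic and $(F^{-1})^*$ is antiholomorphic, $\partial_yE=i\,\partial_xS$. On the real interval $0<x<1$, (H) and (B) therefore give, respectively,

$$\|S'(x)\|\le\frac{2\varepsilon}{\pi(1-x^2)},\qquad \|S'(x)\|\le\frac{(n-1)\varepsilon}{2x}. \tag{4}$$

For the second bound, (B) is applied to $E$ on the circle $|w|=x$.

The direction of the real vector $S(x)\mathbf v$ moves with angular speed at most $|S'(x)\mathbf v|/|S(x)\mathbf v|$, which by (3) is at most $\|S'(x)\|$. As $F=S+E$, (3) also gives

$$\angle(F(r)\mathbf v,S(r)\mathbf v)\le\arcsin\tanh(a/2)\le a/2 .$$

The matrix $S(0)$ is diagonal with entries in $[1,\cosh(a/2)]$, so

$$\angle(S(0)\mathbf v,\mathbf v)\le\arccos\operatorname{sech}(a/2)\le a/2 .$$

Consequently, for $0\le r\le1$,

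$$\angle(F(r)\mathbf v,\mathbf v)\le a+\int_0^r\|S'(x)\|\,dx .$$

The first bound in (4) now gives (1). For (2) we may take $n\ge2$. Use the first bound up to $x=1-1/n$ and the second beyond it. The angle is then at most

$$a+\frac\varepsilon\pi\log(2n-1)+\frac{(n-1)\varepsilon}2\log\frac n{n-1}\le\varepsilon\Big(1+\frac{\log 2}{\pi}+\frac12+\frac{\log n}\pi\Big).\qquad∎$$

**2.2. Bounds for every leaf.**

**Theorem 1.** (i) *If $\theta=\varepsilon(2+\pi^{-1}\log n)<\pi/2$, then $\rho(n,\kappa)\le\kappa^2\sec^2\theta$.*

(ii) *If $a\le1/2$, then $\log\rho(n,\kappa)\le Cn\,e^{-\pi^2/(2a)}+2\log(1/a)+C$.*

(iii) *For all $n$ and $\kappa>1$, $\rho(n,\kappa)\le\kappa(9\kappa)^n$.*

**Proof.** Take $T\in\mathcal T(k,\kappa)$ with $k\le n$, and $\mathbf z>\mathbf0$. Put $B=|(T\mathbf z)^+|$. By Lemma 2 it is enough to bound $\kappa|\mathbf z|^2/B^2$.

(i) By (2),

$$B\ge\mathbf z^{\mathrm T}T\mathbf z/|\mathbf z|\ge|T\mathbf z|\cos\theta\ge\kappa^{-1/2}|\mathbf z|\cos\theta .$$

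(ii) Put $M=\pi(\pi/2-2a)/\varepsilon$ and $r=\tanh(M/2)$. The right side of (1) is then $\pi/2-a$. Apply (1) to $\mathbf v=D_r\mathbf z>\mathbf0$. Since $F(r)\mathbf v=D_rT\mathbf z$,

$$B\ge|(F(r)\mathbf v)^+|\ge\kappa^{-1/2}|\mathbf v|\sin a\ge\kappa^{-1/2}r^n|\mathbf z|\sin a .$$

Hence $\rho\le\kappa^2r^{-2n}/\sin^2a$. As $\varepsilon\le a(1+a^2)$, we have $M\ge\max\{1,\pi^2/(2a)-9\}$. Therefore

$$\log(1/r)\le2/(e^M-1)\le Ce^{-\pi^2/(2a)}.$$

(iii) The diagonal entries of $T$ are eigenvalues, so they lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Thus $|T_{ji}|\le\kappa\sqrt{T_{ii}T_{jj}}$. Next to the diagonal there is the better bound

$$\frac{T_{j,j-1}^2}{T_{jj}T_{j-1,j-1}}=|T_{j,j-1}|\,|(T^{-1})_{j,j-1}|\le\kappa .$$

Put $\xi_j=z_j\sqrt{T_{jj}}$. From $(T\mathbf z)_j\le B$ we obtain

$$\xi_j\le\kappa^{1/4}B+\kappa^{1/2}\xi_{j-1}+\kappa\sum_{i\le j-2}\xi_i .$$

With $g=3\kappa^{1/2}$, induction gives $\xi_j\le\kappa^{1/4}Bg^{j-1}$, because

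$$g^{-1}+\kappa^{1/2}g^{-1}+\kappa/(g(g-1))\le\tfrac13+\tfrac13+\tfrac16<1 .$$

So $|\mathbf z|^2\le\kappa B^2\sum_{j<k}(9\kappa)^j\le(9\kappa)^nB^2$. ∎

For example, part (i) shows that if $\kappa\le1.1$ and $n\le10^6$, every leaf is within a factor of $2$ of the optimum.

## 3. Lower bounds

**3.1. Large condition numbers.** The first example is elementary.

**Theorem 2.** *If $\kappa\ge20$ and $n\ge3$ is odd, then $\rho_F(n,\kappa)\ge\frac12(\kappa/20)^{n-1}$.*

**Proof.** Put $K=\kappa/10$, and define $T$ by

$$(T\mathbf x)_1=x_1,\qquad(T\mathbf x)_{2i}=3K(x_{2i}-x_{2i-1}),\qquad(T\mathbf x)_{2i+1}=x_{2i+1}+K(x_{2i}-x_{2i-1}).$$

Then $\|T\|\le1+K\sqrt{20}\le5K$. The solution of $T\mathbf x=\mathbf b$ is

$$x_1=b_1,\qquad x_{2i+1}=b_{2i+1}-b_{2i}/3,\qquad x_{2i}=x_{2i-1}+b_{2i}/(3K).$$

So $\|T^{-1}\|\le\sqrt{20}/3+1/(3K)<2$, and the condition number is at most $\kappa$.

Take $z_{2i+1}=(K/2)^i$ for $i\ge0$ and $z_{2i}=z_{2i-1}/2$, and apply Lemma 1 to $P(T,\mathbf z)$. At $\lambda^{2i}$ the only negative entry is the $(2i+1)$st. At $\lambda^{2i-1}$ the only negative entries are the $2i$th and the $(2i+1)$st, which equal $-3Kz_{2i}$ and $-2Kz_{2i}$. The most negative rule therefore deletes all the variables in order, and ends with $L=|\mathbf z|^2\ge(K/2)^{n-1}$. On the other hand $(T\mathbf z)^+=\mathbf e_1$, so the feasible vector $(\lambda^0)^+$ has $L=|T^{-1}\mathbf e_1|^2=2$. ∎

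Table 1 shows the case $n=5$, $K=20$, with $\mathbf z$ doubled. The feasible vector $(0,60,0,600,0)$ has $L=8$.

TABLE 1. *The most negative rule on the example of Theorem 2*

| Node | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $\lambda_5$ | $L(\lambda)$ |
|---|---|---|---|---|---|---|
| 0 | −2 | 60 | 0 | 600 | 0 | 0 |
| 1 | 0 | −60 | −40 | 600 | 0 | 4 |
| 2 | 0 | 0 | −20 | 600 | 0 | 5 |
| 3 | 0 | 0 | 0 | −600 | −400 | 405 |
| 4 | 0 | 0 | 0 | 0 | −200 | 505 |
| 5 | 0 | 0 | 0 | 0 | 0 | 40505 |

**3.2. Arbitrary condition numbers.** The remaining examples rest on the classical function $(1-w)^{-i\alpha}$. On the unit disc its modulus lies between $e^{-\pi\alpha/2}$ and $e^{\pi\alpha/2}$, but its argument is unbounded.

For a bounded holomorphic function $f(w)=\sum f_tw^t$ on the disc, let $A_N(f)$ be the lower triangular Toeplitz matrix $(f_{k-l})_{0\le l\le k<N}$. It is a compression of multiplication by $f$ on the Hardy space $H^2$, so its norm is at most $\sup|f|$. If $1/f$ is also bounded, the inverse is $A_N(1/f)$. In that case all singular values of $A_N(f)$ lie between $\inf|f|$ and $\sup|f|$.

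**Theorem 3.** *For every $\kappa>1$,*

$$\liminf_{n\to\infty}\rho(n,\kappa)^{1/n}\ge\big(1-e^{-\pi^2/(2a)}\big)^{-1}.$$

**Proof.** Let $\alpha=a/\pi$ and $f(w)=(1-w)^{-i\alpha}$. Identify a complex number $\zeta$ with the real pair $(\operatorname{Re}\zeta,-\operatorname{Im}\zeta)$. Since $f_0=1$, the matrix $A_N(f)$ becomes a matrix $T\in\mathcal T(2N,\kappa)$.

Put $r=1-e^{-\pi/(2\alpha)}$, so that $f(r)=i$. Let $\mathbf z$ correspond to $(r^{-k})_{0\le k<N}$. The $k$th pair of entries of $T\mathbf z$ corresponds to

$$\sum_{t\le k}f_tr^{t-k}=ir^{-k}-\sum_{t>k}f_tr^{t-k}.$$

The first term on the right is the pair $(0,-r^{-k})$, which has no positive part. The second has modulus at most $\kappa^{1/2}/(1-r)$, because $|f_t|\le\sup|f|$. Thus $|(T\mathbf z)^+|^2\le N\kappa/(1-r)^2$.

Approximating $\mathbf z\ge\mathbf0$ by positive vectors and using Lemma 2(ii), we obtain

$$\rho(2N,\kappa)\ge\frac{(1-r)^2}{\kappa^2N}\,r^{-2(N-1)} .$$

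The result follows since $\rho$ is non-decreasing in $n$. ∎

**3.3. An example followed by the most negative rule.** The example just given does not control which variable is most negative. Two changes will be made. The function $f$ is slightly damped. Also, each complex number is spread over $d$ variables, in such a way that a positive imaginary part is carried almost entirely by one large positive coefficient, which the rule ignores.

Throughout this subsection, $a\le a_0$, where $a_0$ is a sufficiently small absolute constant. Define $\alpha>0$ by $\pi\alpha+13\alpha^2=a$, and put

$$d=1+\lceil\alpha^{-2}\rceil,\qquad\eta=(d-1)^{-1/2}\le\alpha,\qquad\delta=6\alpha^2,\qquad f(w)=(1-\delta w)(1-w)^{-i\alpha}.$$

Then $\kappa^{-1/2}\le|f|\le\kappa^{1/2}$ on the disc.

For complex $\zeta$, let $[\zeta]\in R^d$ have first entry $q(\zeta)$ and all its other entries equal to $p(\zeta)$, where

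$$p(\zeta)=\operatorname{Re}\zeta+\eta\operatorname{Im}\zeta,\qquad q(\zeta)=\operatorname{Re}\zeta-\eta^{-1}\operatorname{Im}\zeta .$$

Then $[1]$ is the vector of ones, and $|[\zeta]|=\sqrt d\,|\zeta|$. The vectors $[\zeta]$ form a plane $\Pi$. Write $\phi(\zeta)=\max\{p(\zeta),q(\zeta)\}$ for the largest entry of $[\zeta]$. The function $\phi$ is subadditive and positively homogeneous, and $\phi(\zeta)\le\sqrt d\,|\zeta|$. If $\operatorname{Im}\zeta\ge0$, then $\phi(\zeta)=p(\zeta)\le\sqrt{1+\alpha^2}\,|\zeta|$.

Let $T_0$ be the $d\times d$ identity. For $t\ge1$, let $T_t$ map $[\zeta]$ to $[f_t\zeta]$ and vanish on $\Pi^\perp$. Let $T$ be the block lower triangular matrix $(T_{k-l})_{0\le l\le k<N}$. It is orthogonally similar to the direct sum of an identity matrix and the real form of $A_N(f)$. Hence $T\in\mathcal T(dN,\kappa)$.

Let the $k$th block of $\mathbf z$ be $R^k[1]$, for $0\le k<N$, where $R=1+h$. Finally, define

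$$t_1=e^{\pi/(2\alpha)+2},\qquad t_2=8t_1/\alpha,\qquad t_3=e^{\pi/\alpha-2},$$

so that $t_1<t_2<t_3$.

**Lemma 4.** *Suppose either that $h=0$ and $N\le t_3$, or that $h=\alpha^2/(2t_2)$ and $N$ is arbitrary. In $P(T,\mathbf z)$, let $\lambda$ be the node at which blocks $0,\dots,k-1$ and the first $l$ variables of block $k$ have been deleted, where $0\le l<d$. Then the remaining entries of $\lambda$ in block $k$ equal $-R^k$, and all its entries in later blocks are greater than $-R^k$. Hence the most negative rule deletes all the variables in their natural order.*

**Proof.** The proof is in four steps.

*Step 1. The entries of $\lambda$.* Let $\mathbf b\in R^d$ have $l$ zeros followed by $d-l$ ones. By Lemma 1, block $k$ of $-\lambda$ is $R^k\mathbf b$. For $t\ge1$, block $k+t$ is $R^k$ times

$$T_t\mathbf b+\sum_{j<t}R^{t-j}[f_j]. \tag{5}$$

The orthogonal projection of $\mathbf b$ on $\Pi$ is $[\xi]$, where $\xi=1$ if $l=0$, and otherwise $\xi=\beta(1+i\eta)$ with $\beta=(d-l)/d$. In both cases $|\xi|\le1$. Put $\sigma_t=f_0+\dots+f_t$. Summation by parts shows that (5) equals $[u_t+g_t]$, where

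$$u_t=\sigma_{t-1}+f_t\xi,\qquad g_t=hR^{t-1}\sum_{j<t}R^{-j}\sigma_j .$$

It is therefore enough to prove that

$$\phi(u_t)+\phi(g_t)<1\qquad(1\le t<N). \tag{6}$$

*Step 2. The partial sums.* The coefficient of $w^t$ in $(1-w)^{-1-i\alpha}$ is

$$s_t=\prod_{j=1}^t(1+i\alpha/j),\qquad\text{and}\qquad1\le|s_t|\le e^{\pi^2\alpha^2/12}\le1+\alpha^2 .$$

We have $\sigma_0=1$ and, for $t\ge1$,

$$\sigma_t=s_t-\delta s_{t-1}=s_{t-1}(1-\delta+i\alpha/t).$$

Write $H_t=1+\frac12+\dots+\frac1t$. Adding the arguments of the factors gives $\arg\sigma_t=\alpha H_t+O(\alpha^3)$, uniformly in $t$. Since $\frac12\le H_t-\log t\le1$, it follows for $t\ge1$ that

$$1-\delta\le|\sigma_t|\le1-4\alpha^2,\qquad\alpha\log t\le\arg\sigma_t\le\alpha(\log t+2). \tag{7}$$

Thus $\arg\sigma_t$ lies in $[0,\pi]$ for $t\le t_3$, and in $[\pi/2+2\alpha,\pi]$ for $t_1\le t\le t_3$. Hence

$$\phi(\sigma_t)\le1-3\alpha^2\qquad(1\le t\le t_3), \tag{8}$$

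$$\phi(\sigma_t)\le(1-\delta)(\alpha-\sin2\alpha)\le-\alpha/2\qquad(t_1\le t\le t_3). \tag{9}$$

*Step 3. The term $u_t$.* We claim that

$$\phi(u_1)\le1-\alpha^4,\qquad\phi(u_t)\le1-\alpha^2\quad(2\le t\le t_3),\qquad\phi(u_t)\le2\sqrt d\quad(t>t_3). \tag{10}$$

If $l=0$, then $u_t=\sigma_t$, and the claim follows from (7) and (8). So let $l\ge1$. Since $f_1=i\alpha-\delta$ and $\beta\ge1/d$, direct calculation gives

$$p(u_1)=1-\beta\delta(1+\eta^2)\le1-\delta\eta^2,\qquad q(u_1)=1-\beta\alpha(\eta+\eta^{-1})\le1-\alpha\eta .$$

As $\eta^2\ge\alpha^2/2$, this proves the first bound.

For $t\ge2$,

$$f_t=i\alpha s_{t-1}/t-i\alpha\delta s_{t-2}/(t-1),$$

so $|f_t|\le\alpha$. Hence $|u_t|\le2$, which proves the third bound. Also

$$|\operatorname{Im}s_{t-1}|\le(1+\alpha^2)\alpha H_{t-1}\le(1+\alpha^2)\alpha t/2,$$

and so $|\operatorname{Re}f_t|\le(1+\alpha^2)(\alpha^2/2+\alpha\delta)\le\alpha^2$. Now

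$$p(i\eta f_t)=-\eta\operatorname{Im}f_t+\eta^2\operatorname{Re}f_t,\qquad q(i\eta f_t)=-\eta\operatorname{Im}f_t-\operatorname{Re}f_t ,$$

which gives $\phi(i\eta f_t)\le2\alpha^2$. The second bound follows from (8) and the identity

$$u_t=(1-\beta)\sigma_{t-1}+\beta\sigma_t+\beta\,i\eta f_t .$$

If $h=0$ and $N\le t_3$, then $g_t=0$, and (6) is proved.

*Step 4. The term $g_t$.* Let $h=\alpha^2/(2t_2)$. Then $g_1=h<\alpha^4$, so (6) holds for $t=1$. For $2\le t\le t_2$, (8) and $\phi(\sigma_0)=1$ give

$$\phi(g_t)\le R^t-1\le e^{\alpha^2/2}-1<\alpha^2,$$

and again (6) holds.

Now let $t>t_2$. Since $ht_3=\alpha^3e^{\pi/(2\alpha)-4}/16$, the number $R^{t_3}$ is doubly exponential in $1/\alpha$, whereas $\sqrt d/h$ is only singly exponential. Thus

$$hR^{t_3-1}>2\sqrt d . \tag{11}$$

Split the sum $\sum_{j<t}R^{-j}\phi(\sigma_j)$ into four parts.

(a) The terms with $j<t_1$ contribute at most $t_1+1$.

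(b) There are at least $7t_1/\alpha$ terms with $t_1\le j\le t_2$. By (9) and $R^{-t_2}\ge1/2$, each is at most $-\alpha/4$.

(c) Any terms with $t_2<j\le t_3$ are negative, by (9).

(d) Any terms with $j>t_3$ contribute at most $\sqrt d/(hR^{t_3-1})<1$ in all, by (7) and (11).

The total is at most $2-3t_1/4\le-1$. Hence $\phi(g_t)\le-hR^{t-1}$. This is negative, and for $t>t_3$ it is less than $-2\sqrt d$ by (11). Together with (10), this proves (6). ∎

The convention for ties is immaterial here. A small perturbation of $\mathbf z$ which makes it strictly decreasing within each block removes all ties for the most negative entry, and preserves the strict inequalities of the lemma.

**Theorem 4.** (i) *If $a\le a_0$, then for all $n$,*

$$\log\rho_F(n,\kappa)\ge c\,a^5e^{-\pi^2/(2a)}\,n-\log n-2 .$$

(ii) *Let $\kappa$ depend on $n$, with $a\log n\to\tau\in(0,\pi^2/2]$. Then*

$$\limsup_{n\to\infty}1/\rho_F(n,\kappa)\le\cos^2(\tau/\pi).$$

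**Proof.** Take $N=\lfloor n/d\rfloor$. Lemmas 2(ii) and 4 give

$$\rho_F(n,\kappa)\ge\frac{|\mathbf z|^2}{\kappa|(T\mathbf z)^+|^2}.$$

By the case $k=l=0$ of Lemma 4, no entry of $T\mathbf z=-\lambda^0$ exceeds $1$.

(i) Take $h=\alpha^2/(2t_2)$. If $N\ge1$, then $|(T\mathbf z)^+|^2\le dN$ and $|\mathbf z|^2\ge dR^{2(N-1)}$. Therefore

$$\log\rho_F\ge(N-1)h-\log(\kappa N)\ge nh/d-\log n-2 .$$

The outer inequality is trivial if $N=0$. It remains to note that $h/d\ge c\alpha^5e^{-\pi/(2\alpha)}$, that $\alpha\ge a/4$, and that

$$\frac{\pi}{2\alpha}-\frac{\pi^2}{2a}=\frac{13\pi\alpha}{2a}\le\frac{13}2 .$$

(ii) Take $h=0$. As $d=O(\log^2n)$, we have $\alpha\log N\to\tau/\pi$, so $N\le t_3$ for large $n$. Block $t$ of $T\mathbf z$ is $[\sigma_t]$. By (7), $\phi(\sigma_t)\to\cos(\tau/\pi)$ uniformly for $N/\log N\le t<N$. The other blocks form a vanishing fraction of the whole, and their entries are at most $1$. Hence

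$$|(T\mathbf z)^+|^2\le\big(\cos^2(\tau/\pi)+o(1)\big)\,dN .$$

Since $|\mathbf z|^2=dN$ and $\kappa\to1$, the result follows. ∎

## 4. Results

The bounds of Sections 2 and 3 can now be compared. The first comparison is for a fixed condition number.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $\kappa>1$,*

$$1+c\,\kappa\,e^{-\pi^2/(2\log\kappa)}\le\liminf_{n\to\infty}\rho(n,\kappa)^{1/n}\le\limsup_{n\to\infty}\rho(n,\kappa)^{1/n}\le1+C\,\kappa\,e^{-\pi^2/(2\log\kappa)} .$$

*The same holds for $\rho_F$, with $c$ replaced by $c\min\{1,(\log\kappa)^5\}$. In particular, for every fixed $\kappa>1$, the worst case ratio of the first feasible solution is exponential in $n$.*

**Proof.** The upper bound follows from Theorem 1(ii) if $a\le1/2$. If $a>1/2$ it follows from Theorem 1(iii), since then $e^{-\pi^2/(2a)}\ge e^{-\pi^2}$.

For $\kappa\ge40$, Theorem 2 gives $\liminf\rho_F^{1/n}\ge\kappa/20\ge1+\kappa/40$, which proves both lower bounds. For $\kappa<40$, the lower bound for $\rho$ follows from Theorem 3. That for $\rho_F$ follows from Theorem 4(i) when $a\le a_0$. In the remaining range, $e^{a_0}<\kappa<40$, it follows by monotonicity in $\kappa$ after decreasing $c$. ∎

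The second comparison is for designs which approach orthogonality as they grow.

**Theorem 6.** *Let $\kappa_n>1$ and suppose that $\log\kappa_n\,\log n\to\tau<\infty$. Let $\rho_n$ denote either $\rho(n,\kappa_n)$ or $\rho_F(n,\kappa_n)$.*

(i) *If $\tau<\pi^2/2$, then $\rho_n\to\sec^2(\tau/\pi)$.*

(ii) *If $\tau=\pi^2/2$, then $\rho_n\to\infty$.*

(iii) *If $\tau>\pi^2/2$, then $\log\rho_n=n^{1-\pi^2/(2\tau)+o(1)}$.*

**Proof.** Since $\varepsilon/a\to1$, the angle $\theta$ in Theorem 1(i) tends to $\tau/\pi$. This gives the upper bound in (i). The lower bound in (i) is trivial if $\tau=0$. Otherwise it follows from Theorem 4(ii), as does (ii).

In case (iii), $e^{-\pi^2/(2a)}=n^{-\pi^2/(2\tau)+o(1)}$ and $a^5=n^{o(1)}$. Apply Theorems 1(ii) and 4(i). ∎

In particular, the coefficient $1/\pi$ in (2) cannot be reduced, for otherwise the proof of Theorem 1(i) would contradict Theorem 6(i).

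## 5. Extension to other rules

**5.1. Standardized coefficients.** The most negative rule depends on the units of the variables. The usual scale-free alternative deletes the negative variable with the most negative $t$-ratio. This is the one which minimizes $\lambda_j/\sqrt{v_j}$, where $v_j$ is the corresponding diagonal entry of the inverse Gram matrix of the remaining columns.

In the notation of Lemma 1, that inverse is $T''T''^{\mathrm T}$, where $T''$ is the trailing principal submatrix of $T$ on the remaining variables. In the example of Section 3.3, therefore, $v_j\ge1$ for all remaining $j$, with equality in the current block. By Lemma 4, this rule follows the same path as the most negative rule. Theorems 4 and 6 thus hold for it also, and its worst case ratio is exponential for every fixed $\kappa>1$.

**5.2. A rule with a bound independent of $n$.** Not every rule is bad. The ratio test in the inner loop of Lawson and Hanson [11, Chapter 23] appears in Clark's Lemma 1, and his algorithm uses it only after a feasible solution has been found. It can instead be used from the root, as follows.

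1. Set $\mu=(\lambda^0)^+$.
2. If the current node $\lambda$ is feasible, stop. Otherwise choose $k$ to minimize $\mu_j/|\lambda_j|$ over those $j$ with $\lambda_j<0$.
3. Replace $\mu$ by $(\mu_k\lambda+|\lambda_k|\mu)/(\mu_k+|\lambda_k|)$, delete variable $k$, refit, and go to 2.

The next result combines Clark's argument with Kantorovich's inequality [10, Section 7.4]. This states that

$$(\mathbf v^{\mathrm T}G\mathbf v)(\mathbf v^{\mathrm T}G^{-1}\mathbf v)\le\tfrac14(\kappa+\kappa^{-1})^2|\mathbf v|^4$$

whenever $G$ is positive definite with condition number at most $\kappa^2$.

**Theorem 7.** *If $X$ has condition number at most $\kappa$, the leaf $\lambda$ found by this rule satisfies*

$$L(\lambda)\le L\big((\lambda^0)^+\big)\le\tfrac14(\kappa+\kappa^{-1})^2L(\lambda^*).$$

**Proof.** By the choice of $k$, the vector $\mu$ remains non-negative and vanishes on the deleted variables. Hence $L(\lambda)\le L(\mu)$ at each node. By convexity, step 3 does not increase $L(\mu)$. This proves the first inequality.

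For the second, put $G=X^{\mathrm T}X$, $\mathbf v=(-\lambda^0)^+$ and $\mathbf e=\lambda^*-\lambda^0$. We may assume $\mathbf v\ne\mathbf0$. Then

$$L\big((\lambda^0)^+\big)=L(\lambda^0)+\mathbf v^{\mathrm T}G\mathbf v,\qquad L(\lambda^*)=L(\lambda^0)+\mathbf e^{\mathrm T}G\mathbf e .$$

Since $\lambda^*\ge\mathbf0$, we have $\mathbf v^{\mathrm T}\mathbf e\ge|\mathbf v|^2$. The Cauchy–Schwarz inequality gives $|\mathbf v|^4\le(\mathbf v^{\mathrm T}G^{-1}\mathbf v)(\mathbf e^{\mathrm T}G\mathbf e)$. Kantorovich's inequality now yields $\mathbf v^{\mathrm T}G\mathbf v\le\frac14(\kappa+\kappa^{-1})^2\,\mathbf e^{\mathrm T}G\mathbf e$, and the result follows. ∎

## 6. Conclusion

Every deletion of a negative variable looks like progress towards feasibility, but no fixed bound $\kappa>1$ on the condition number prevents a sequence of such deletions from ending exponentially far from the optimum. At the level of Theorem 6, the most negative rule is no better than the worst order. These are worst case statements about the first feasible solution, and they do not affect the correctness of Clark's complete algorithm. When the descent is to be used without the later corrections, Theorem 7 gives a reason to choose the variable by the ratio test.

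Two points remain unsettled. The limits in Theorem 5 have not been shown to exist, and the bounds determine only the order of their excess over $1$. Also, it is not known whether the factor $(\log\kappa)^5$ in the lower bound for $\rho_F$ can be removed.

## References

[1] A. R. Abbas, K. Wolslegel, D. Seshasayee, Z. Modrusan and H. F. Clark, "Deconvolution of blood microarray data identifies cellular activation patterns in systemic lupus erythematosus", *PLoS ONE* 4 (2009), e6098.

[2] S. Ament and C. Gomes, "On the optimality of backward regression: sparse recovery and subset selection", arXiv:2106.03235 (2021).

[3] J. R. Angelos, C. C. Cowen and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier", *Linear Algebra Appl.* 170 (1992), 117–135.

[4] R. D. Armstrong and E. L. Frome, "A branch-and-bound solution of a restricted least squares problem", *Technometrics* 18 (1976), 447–450.

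[5] D. Clark, "An algorithm for solving the restricted least squares problem", *J. Austral. Math. Soc. Ser. B* 21 (1980), 345–356.

[6] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem", *SIAM J. Matrix Anal. Appl.* 21 (2000), 797–808.

[7] A. Das and D. Kempe, "Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection", *Proc. 28th International Conference on Machine Learning* (2011), 1057–1064.

[8] Z. Drmač, M. Omladič and K. Veselić, "On the perturbation of the Cholesky factorization", *SIAM J. Matrix Anal. Appl.* 15 (1994), 1319–1332.

[9] A. Edelman and W. F. Mascarenhas, "On Parlett's matrix norm inequality for the Cholesky decomposition", *Numer. Linear Algebra Appl.* 2 (1995), 243–250.

[10] R. A. Horn and C. R. Johnson, *Matrix analysis* (Cambridge: Cambridge University Press, 1985).

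[11] C. L. Lawson and R. J. Hanson, *Solving least squares problems* (Englewood Cliffs: Prentice-Hall, 1974).

[12] A. Zygmund, *Trigonometric series*, 2nd ed. (Cambridge: Cambridge University Press, 1959).
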